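# A SHARP COMPETITIVE BOUND FOR OUTER-APPROXIMATION ON MIXED-INTEGER PROGRAMS WITH SEPARABLE CONVEX OBJECTIVE AND LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

The number of iterations of the outer-approximation algorithm is compared, instance by instance, with the size of the smallest master program that proves optimality. The problems have linear constraints and an objective with $r$ differentiable convex terms, each depending on one linear form and each linearized separately. If $T$ suitably placed tangents prove optimality to within $\varepsilon$, the algorithm is shown to stop after $O(T\log(2+\Lambda/\varepsilon))$ iterations, where $\Lambda$ measures the range of the terms. Its iteration count is therefore at most $O(r\log(2+\Lambda/\varepsilon))$ times that of generalized Benders decomposition, or the number of leaves of any nonlinear branch and bound tree. The bound in $T$ and the comparison with Benders decomposition are sharp up to a constant factor. Both fail if one admits nonlinear constraints, a term in two variables, or master programs stopped at an arbitrary improving solution. In each of these cases outer-approximation can take $N+1$ iterations on a quadratic problem of size polynomial in $\log N$ that Benders decomposition solves in two.

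*Key words:* Mixed-integer nonlinear programming, outer-approximation, generalized Benders decomposition, extended formulations, competitive analysis.

## 1. Introduction

The outer-approximation (OA) algorithm of Duran and Grossmann [5] solves mixed-integer nonlinear programs of the form

$$\min\ \{c^{\mathrm T}y+f(x):\ g(x)+By\le 0,\ x\in X,\ y\in U\},\tag{P}$$

where $f$ and $g$ are convex and continuously differentiable, $X\subset R^n$ is a polytope, and $U$ is a finite set of integer points. It alternates between subproblems with $y$ fixed and mixed-integer linear master programs, which are built from linearizations at the subproblem solutions.

Duran and Grossmann proved that after one iteration from a common feasible start, the lower bound of OA is at least that of generalized Benders decomposition (GBD) [7]. Their argument applies whenever both master programs are built from the same subproblems. They also stated, with a reference to a thesis, that the relation holds at every iteration, and hence that OA never takes more iterations than GBD [5, Section 11]. After the first iteration, however, the two methods may visit different assignments, and the statement turns out to be false. This raises the question addressed here: *how much slower can OA be than GBD, or than any other method that happens to choose better linearization points?*

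The question will be answered, up to a constant factor, for the class

$$\begin{aligned} z^*=\min\ & h(x,y)+\sum_{j=1}^r\varphi_j(a_j^{\mathrm T}x)\\ \text{s.t. }& Gx+By\le b,\quad x\in X,\quad y\in U,\end{aligned}\tag{Q}$$

where $h$ is linear, $r\ge1$, and each $\varphi_j$ is convex and continuously differentiable on the interval $I_j=[\alpha_j,\beta_j]=\{a_j^{\mathrm T}x:x\in X\}$. The feasible set $Z$ is assumed nonempty. The class contains unit commitment and network design models with convex operating costs. It also contains every bounded, linearly constrained convex mixed-integer quadratic program, since a convex quadratic form is a weighted sum of squares.

Linearizing each term separately is the extended formulation of Tawarmalani and Sahinidis [16] and of Hijazi, Bonami and Ouorou [10]; see also Lubin et al. [12]. It can make the smallest adequate master program exponentially smaller [10]. That a small master program exists does not imply that OA will find one, and the standard guarantee remains $|U|$ iterations. Fletcher and Leyffer [6] gave an example in which all assignments are visited, and Tamm, Eichfelder and Kronqvist [15] showed that the count depends on how ties are broken. That stronger cuts need not save iterations has been noticed in stochastic programming [3]. Bounds on optimality certificates [1] and on information complexity [2] concern the worst case over a class, while the scaling method of Hochbaum and Shanthikumar [11] chooses its own grid. The closest analyses in spirit compare a method for one function of one variable with the best placement of its points. They treat Piyavskii's algorithm [9] and the chord algorithm [4]. No result of this kind seems to be known for OA.

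The main result is that OA, applied termwise to $Q$, needs at most a logarithmic number of iterations for each tangent of the best master program. No change to the algorithm is required. The difficulty is that OA linearizes at the solution of the subproblem, which may be far from the point where the master program was in error. A new tangent can then be almost a copy of an old one and still cut off the master solution, because a small change of slope has a large effect at a distance. The main idea is to evaluate all *earlier* master programs at the midpoint of the two solutions. This shows that such small changes cannot accumulate for long.

Sections 2 to 5 prove the bound, and Section 6 extends it to master programs solved to a fixed fraction of the gap. Sections 7 and 8 give the examples and the comparison with other methods.

## 2. Master program and algorithm

Let $\ell_j(s;\sigma)=\varphi_j(\sigma)+\varphi_j'(\sigma)(s-\sigma)$ be the tangent to $\varphi_j$ at $\sigma$. A *tangent family* $S=(S_1,\dots,S_r)$ consists of finite nonempty sets $S_j\subset I_j$, and its size is $|S|=\sum_j|S_j|$. Its master program is

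$$z(S)=\min_{(x,y)\in Z}F_S(x,y),\qquad F_S(x,y)=h(x,y)+\sum_{j=1}^r\max_{\sigma\in S_j}\ell_j(a_j^{\mathrm T}x;\sigma).$$

This is a mixed-integer linear program, and $z(S)\le z^*$. The points of $S$ are arbitrary and need not come from any subproblem. For a tolerance $\varepsilon$ define

$$T_\varepsilon=\min\{|S|:\ z(S)\ge z^*-\varepsilon\},$$

and, when $\varepsilon>0$,

$$\Lambda=\max_j\,(\beta_j-\alpha_j)\big(\varphi_j'(\beta_j)-\varphi_j'(\alpha_j)\big),\qquad L=\log_2(2+\Lambda/\varepsilon).$$

Given points $x^1,x^2,\dots$, write

$$s_j^k=a_j^{\mathrm T}x^k,\qquad \ell_j^k=\ell_j(\,\cdot\,;s_j^k),\qquad M_j^k=\max_{i<k}\ell_j^i,$$

and $F^k(x,y)=h(x,y)+\sum_jM_j^k(a_j^{\mathrm T}x)$. The algorithm is as follows.

*Step 1.* Select a feasible assignment $y^1$ and set $k=1$.

*Step 2.* Solve $Q$ with $y=y^k$ fixed. Let $x^k$ be an optimal solution and $v^k$ its value. Increase $k$ by one.

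*Step 3.* Let $z^k=\min_ZF^k$ and $\bar z^k=\min_{i<k}v^i$. If $\bar z^k-z^k\le\varepsilon$, stop. Otherwise choose a minimizer $(\hat x^k,y^k)$ of $F^k$ on $Z$ and return to Step 2.

Ties are broken arbitrarily, and the number of iterations $N_{\rm OA}$ is the number of subproblems solved. The bounds $z^k$ are nondecreasing and at most $z^*$. For $\varepsilon=0$ this is the algorithm of [5] applied to the formulation with constraints $\varphi_j(a_j^{\mathrm T}x)\le\mu_j$ and inactive bounds on the $\mu_j$. It will be called *termwise OA*.

Since $x^k$ minimizes a convex function over a convex set, it also minimizes the linearization of that function at $x^k$. Hence

$$h(x,y^k)+\sum_j\ell_j^k(a_j^{\mathrm T}x)\ge v^k\qquad\text{whenever }(x,y^k)\in Z.\tag{1}$$

## 3. Bounding properties

With a view to Section 6, the point $(\hat x^k,y^k)$ of Step 3 is allowed in this section to be any point of $Z$. Its master value is denoted by $\hat z^k=F^k(\hat x^k,y^k)\ge z^k$.

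Fix $\varepsilon>0$ and a tangent family $S$. For the iterations $k\ge2$ that are carried out, put

$$\delta_k=z(S)+\varepsilon-z^k,\qquad W_k=v^k+\varepsilon-z^k,\qquad \mathcal N=\{k:\ \delta_k\ge0,\ \hat z^k<v^k\}.$$

The sequence $\delta_k$ is nonincreasing, and $W_k\ge\max\{\varepsilon,\delta_k\}$ because $v^k\ge z^*$. The following lemma distributes an iteration among the terms.

**Lemma 1.** *For each $k\in\mathcal N$ there is a set $J_k$ of terms, and for each $j\in J_k$ there are $\gamma_j\in(0,1]$, $q_j\in I_j$ and $\sigma_j\in S_j$, such that*

$$\sum_{j\in J_k}\gamma_j\ge\frac{v^k-\hat z^k}{W_k}\tag{2}$$

*and*

$$\varphi_j(s_j^k)-\ell_j(s_j^k;\sigma_j)\le W_k,\tag{3}$$

$$\ell_j^k(q_j)-\ell_j^i(q_j)\ge\gamma_jW_k\qquad(i<k),\tag{4}$$

$$|q_j-s_j^k|\,\min_{l<i}\big|\varphi_j'(s_j^k)-\varphi_j'(s_j^l)\big|\le3W_k+2\delta_i\qquad(2\le i\le k).\tag{5}$$

**Proof.** Let $\hat s_j=a_j^{\mathrm T}\hat x^k$ and $\eta_j=\ell_j^k(\hat s_j)-M_j^k(\hat s_j)$. By (1), $\sum_j\eta_j\ge v^k-\hat z^k$. Let $J_k=\{j:\eta_j>0\}$, and for $j\in J_k$ set

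$$\gamma_j=\min\{1,\eta_j/W_k\},\qquad \lambda_j=\min\{1,W_k/\eta_j\},\qquad q_j=s_j^k+\lambda_j(\hat s_j-s_j^k).$$

Inequality (2) follows because its right side is at most one.

The numbers $\varphi_j(s_j^k)-\max_{\sigma\in S_j}\ell_j(s_j^k;\sigma)$ are nonnegative. Their sum is $v^k-F_S(x^k,y^k)\le v^k-z(S)\le W_k$, which gives (3).

For $i<k$, the affine function $\ell_j^k-\ell_j^i$ is nonnegative at $s_j^k$ and at least $\eta_j$ at $\hat s_j$. At $q_j$ it is therefore at least $\lambda_j\eta_j=\gamma_jW_k$, which is (4).

To prove (5), fix $i$ with $2\le i\le k$. Let $\bar x=(x^k+\hat x^k)/2$ and $\bar s_j=a_j^{\mathrm T}\bar x$. For every term define

$$E_j=\tfrac12M_j^k(\hat s_j)+\tfrac12\varphi_j(s_j^k)-M_j^i(\bar s_j).$$

Since $M_j^i$ is convex and $M_j^i\le M_j^k\le\varphi_j$, every $E_j$ is nonnegative. Since $(\bar x,y^k)\in Z$,

$$\sum_jE_j=\tfrac12(\hat z^k+v^k)-F^i(\bar x,y^k)\le v^k-z^i\le W_k+\delta_i .$$

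Now let $j\in J_k$, and choose $l<i$ with $M_j^i(\bar s_j)=\ell_j^l(\bar s_j)$. Then $E_j=(\ell_j^k-\ell_j^l)(\bar s_j)-\eta_j/2$. The function $\ell_j^k-\ell_j^l$ is nonnegative at both $s_j^k$ and $\hat s_j$, so its value at the midpoint is at least half the absolute difference of these two values. Thus

$$|\hat s_j-s_j^k|\,\big|\varphi_j'(s_j^k)-\varphi_j'(s_j^l)\big|\le\eta_j+2W_k+2\delta_i .$$

Multiplication by $\lambda_j$ gives (5), since $\lambda_j\eta_j\le W_k$, $\lambda_j\le1$ and $\delta_i\ge\delta_k\ge0$. □

## 4. Outer-approximation of a single term

Conditions (3)–(5) involve only one function of one variable. It will now be shown that they limit the total weight that one tangent of $S$ can receive. Two devices in the proof are borrowed. Value and slope are tracked together on a logarithmic scale, as in Radzik's analysis of Newton's method [13]. The product of length and slope increment of an interval is familiar from sandwich algorithms [14].

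**Lemma 2.** *Let $\varphi$ be one of the terms, $I=[\alpha,\beta]$ its interval, and $\sigma\in I$. Let $s_1,\dots,s_N\in I$ have tangents $\ell_1,\dots,\ell_N$ with slopes $\pi_1,\dots,\pi_N$, and let $\delta_2\ge\dots\ge\delta_N$. Suppose that for each $k$ in a set $\mathcal K\subset\{2,\dots,N\}$ there are $q_k\in I$, $\gamma_k\in(0,1]$ and $W_k\ge\max\{\varepsilon,\delta_k\}$ such that, with $t_k=|q_k-s_k|$,*

(a) $\varphi(s_k)-\ell(s_k;\sigma)\le W_k$,

(b) $\ell_k(q_k)-\ell_i(q_k)\ge\gamma_kW_k$ *for all* $i<k$,

(c) $t_k\min_{l<i}|\pi_k-\pi_l|\le3W_k+2\delta_i$ *for* $2\le i\le k$.

*Then $\sum_{k\in\mathcal K}\gamma_k\le C_0L$, where $C_0=3000$.*

**Proof.** If $I$ is a point, $\mathcal K$ is empty by (b). Otherwise put $\rho_0=\varepsilon/(\beta-\alpha)$. After subtracting the tangent at $\sigma$, one may assume $\varphi(\sigma)=\varphi'(\sigma)=0$, so that $\varphi\ge0$. By reflection it suffices to prove the bound $C_0L/2$ when $s_k\ge\sigma$ for all $k\in\mathcal K$. Then $\pi_k\ge0$ and $t_k\pi_k\le\Lambda$ for these $k$.

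The value of a tangent at $q_k$ does not decrease as its point of tangency moves towards $q_k$. Hence (b) implies:

$$\text{no }s_i\text{ with }i<k\text{ lies in the closed interval between }s_k\text{ and }q_k.\tag{6}$$

The proof divides $[\sigma,\beta]$ into $O(L)$ cells, each of which receives bounded weight.

*(i) Four slopes for each level.* A *level* is a number $w\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. Call $k\in\mathcal K$ *long at $w$* if

$$W_k\le w<t_k\pi_k .$$

This requires $w<\Lambda$, so it occurs for at most $2L$ levels. The claim is that for each such level there is a set $\Pi_w$ of at most four numbers such that every $k$ long at $w$ satisfies

$$|\pi_k-\tau|\le5w/t_k\qquad\text{for some }\tau\in\Pi_w.\tag{7}$$

Let $i\ge2$ be the first index with $\delta_i\le w$, and let $A=\{s_l:l<i\}$. Every $k$ long at $w$ has $k\ge i$, because $\delta_k\le W_k\le w$. Let $\sigma_w>\sigma$ be the point with $\varphi(\sigma_w)=w$, which is unique if it exists. Let $\Pi_w$ consist of the slopes at the nearest points of $A$ to the left and to the right of $\sigma$ and of $\sigma_w$.

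Let $k$ be long at $w$. If $q_k>s_k$, then $\varphi(q_k)\ge t_k\pi_k>w\ge\varphi(s_k)$. Thus $\sigma_w\in[s_k,q_k]$, and by (6) the interval $[s_k,\sigma_w]$ contains no point of $A$.

If $q_k<s_k$, then $\ell_k(q_k)=\varphi(s_k)-t_k\pi_k<0$. A point $s_l\in A\cap[\sigma,s_k]$ would lie in $[\sigma,q_k)$ by (6), and would give $\ell_l(q_k)\ge0$, contrary to (b). So $[\sigma,s_k]$ contains no point of $A$.

In both cases the neighbours of $s_k$ in $A$ have their slopes in $\Pi_w$. The minimum in (c) is attained at a neighbour, and (7) follows.

*(ii) A density on the slopes.* For $\rho>0$ let $\kappa_{\tau,\rho}(\pi)=1/(\rho+|\pi-\tau|)$. By the triangle inequality,

$$\rho'+|\tau-\tau'|\le\rho\quad\Longrightarrow\quad\kappa_{\tau',\rho'}\ge\kappa_{\tau,\rho}.\tag{8}$$

Whenever $k$ is long at $w$, give $k$ a *label* $(w,\tau)$ with $\tau$ as in (7). At most $8L$ labels are used. Let $\rho(w,\tau)$ be the minimum of $w/t_k$ over the indices with that label. Define $\omega$ as the pointwise maximum of $\kappa_{0,\rho_0}$ and of the functions $\kappa_{\tau,\rho(w,\tau)}$ over all labels used.

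To bound the integral of $\omega$, start from $\kappa_{0,\rho_0}$ and add the labels in order of decreasing level. Consider a label $(w,\tau)$, and let $k$ attain $\rho=\rho(w,\tau)=w/t_k$.

- If $k$ is also long at $2w$, with label $(2w,\tau')$, then $\rho(2w,\tau')\le2\rho$ and $|\tau-\tau'|\le5\rho+10\rho$.
- Otherwise $\pi_k\le2\rho$, so that $|\tau|\le7\rho$. Moreover $\rho_0\le\rho$.

By (8), in either case a function already present is at least $\kappa_{\tau,17\rho}$. The label therefore increases the integral by at most

$$\int_{-\infty}^{\infty}(\kappa_{\tau,\rho}-\kappa_{\tau,17\rho})\,d\pi=2\ln17<9\ln2 .$$

It follows that

$$\int_0^{\varphi'(\beta)}\omega\,d\pi\le\ln(1+\Lambda/\varepsilon)+72L\ln2\le73L\ln2.\tag{9}$$

Furthermore,

$$\omega\ge\kappa_{\pi_k,\,12W_k/t_k}\qquad\text{for every }k\in\mathcal K\text{ with }t_k>0.\tag{10}$$

To see this, take a level $w$ with $W_k\le w\le2W_k$. If $k$ is long at $w$, its label satisfies $\rho(w,\tau)+|\tau-\pi_k|\le6w/t_k$. If not, $\rho_0+\pi_k\le2w/t_k$. In both cases (8) applies.

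*(iii) Cells.* The function

$$\Psi(s)=\ln\big(1+\varphi(s)/\varepsilon\big)+\int_0^{\varphi'(s)}\omega\,d\pi$$

is a sum of two continuous nondecreasing functions on $[\sigma,\beta]$. It satisfies $\Psi(\sigma)=0$, and $\Psi(\beta)\le74L\ln2$ by (9) and $\varphi(\beta)\le\Lambda$. Divide $[\sigma,\beta]$ into at most $75L$ intervals, the cells, on each of which $\Psi$ increases by at most $\ln2$. Assign each $k\in\mathcal K$ to one cell containing $s_k$.

Let $[s',s'']$ be a cell and $\Delta=\varphi'(s'')-\varphi'(s')$. Every $k$ assigned to it satisfies

$$\Delta\,t_k\le12W_k,\qquad \Delta\,(s''-s')\le3W_k.\tag{11}$$

The first inequality follows from (10), since the integral of $\kappa_{\pi_k,\rho}$ over an interval of length $\Delta$ containing $\pi_k$ is at least $\ln(1+\Delta/\rho)$. For the second, $\omega\ge\kappa_{0,\rho_0}$ gives $\Delta\le\varphi'(s')+\rho_0$, and the first summand of $\Psi$ gives $\varphi(s'')\le2\varphi(s')+\varepsilon$. By convexity and (a),

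$$\Delta(s''-s')\le\varphi(s'')-\varphi(s')+\varepsilon\le\varphi(s')+2\varepsilon\le3W_k .$$

*(iv) The weight of a cell.* Insert the points $s_k$ assigned to the cell in order of increasing $k$. They are distinct by (6), and the first has weight at most 1. If $\Delta=0$, all tangents in the cell coincide and there is no second point. Assume then that $\Delta>0$.

Suppose that $s_k$ lies outside the convex hull of the points already inserted, and let $s_i$ be the nearest of them. By (b) and (11),

$$\gamma_kW_k\le|\pi_k-\pi_i|\,\big(|s_k-s_i|+t_k\big)\le15W_k\,|\pi_k-\pi_i|/\Delta .$$

The intervals added to the hull in this way have disjoint interiors. These insertions thus have total weight at most 15.

Suppose instead that $s_i<s_k<s_{i'}$ for two consecutive points already inserted. Let $d_1,d_2$ be the lengths of the two new gaps, and $\Delta_1,\Delta_2$ their slope increments. By (6), $q_k\in(s_i,s_{i'})$. Since $\ell_k(s_i)\le\ell_i(s_i)$ and $\ell_k(s_{i'})\le\ell_{i'}(s_{i'})$, condition (b) gives

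$$\gamma_kW_k\le\min\{\Delta_1,\Delta_2\}(d_1+d_2)\le d_1\Delta_2+d_2\Delta_1.\tag{12}$$

Let $\Phi$ be the sum of length times slope increment over the current gaps. The right side of (12) is exactly the decrease in $\Phi$. Now $\Phi$ starts at zero, stays nonnegative, and increases only when the hull grows, by at most $\Delta(s''-s')$ in total. By (11), the insertions of this second kind have total weight at most 3.

Each cell therefore has weight at most 19, and $19\cdot75L\le C_0L/2$. □

## 5. Convergence

Apply Lemma 2 to each pair $(j,\sigma)$ with $\sigma\in S_j$, taking for $\mathcal K$ the iterations at which Lemma 1 gives $j\in J_k$ and $\sigma_j=\sigma$. This can be done on any finite initial part of a run. Summing over the pairs and using (2) yields

$$\sum_{k\in\mathcal N}\frac{v^k-\hat z^k}{v^k-z^k+\varepsilon}\le C_0\,|S|\,L.\tag{13}$$

The main result follows. Put $C=2C_0+2$.

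**Theorem 1.** *Let termwise OA be applied to $Q$ with tolerance $\varepsilon>0$, from any feasible start and with any tie-breaking. For every tangent family $S$, after at most $C|S|L$ iterations the algorithm either stops or has a lower bound greater than $z(S)+\varepsilon$. In particular,*

$$T_\varepsilon/r\ \le\ N_{\rm OA}\ \le\ C\,T_\varepsilon\log_2(2+\Lambda/\varepsilon).$$

**Proof.** Here $\hat z^k=z^k$. If $v^k-z^k\le\varepsilon$, then $\bar z^{k+1}-z^{k+1}\le\varepsilon$ and iteration $k$ is the last. Every other iteration $k\ge2$ with $z^k\le z(S)+\varepsilon$ contributes more than $1/2$ to (13). Counting also the first and the last iteration gives at most $2+2C_0|S|L\le C|S|L$.

If $z(S)\ge z^*-\varepsilon$, no lower bound can exceed $z(S)+\varepsilon$, so the algorithm stops. Conversely, its final master program has at most $rN_{\rm OA}$ tangents and value at least $z^*-\varepsilon$. □

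For quadratic terms the tolerance can be removed.

**Corollary 1.** *Let each $\varphi_j(s)$ be a positive multiple of $s^2$, and let $Q$ have rational data of encoding length $\ell$, including bounds on $y$. With $\varepsilon=0$, termwise OA stops after at most $T_0\cdot\mathrm{poly}(\ell)$ iterations.*

**Proof.** Once the active rows are fixed, the optimality conditions of a subproblem form a linear system. Each subproblem therefore has an optimal solution of polynomial encoding length. By strict convexity the numbers $s_j^k$ are the same for all optimal solutions. Thus all tangents and all values $v^k$ have polynomial length, uniformly in $k$.

The same holds for $z^k$. For the optimal $y$, it is attained at a vertex determined by $n+r$ rows of polynomial length. A nonzero gap $\bar z^k-z^k$ therefore exceeds some $\varepsilon'=2^{-\mathrm{poly}(\ell)}$, and the runs with tolerances $0$ and $\varepsilon'$ coincide. Theorem 1 applies with $T_{\varepsilon'}\le T_0$ and $\Lambda\le2^{\mathrm{poly}(\ell)}$. □

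## 6. Implementation considerations

It is suggested in [5, Section 8] that the master program may be abandoned once a solution below the upper bound is found. Test problem No. 4 will show that this can destroy the bound of Theorem 1. The bound survives if the accepted solution achieves a fixed fraction of the possible improvement, a condition that can be certified from the dual bound of the master solver.

**Theorem 2.** *Let $\varepsilon>0$, $0<\theta\le1$ and $\Gamma_k=\bar z^k-z^k$. Suppose that Step 3 of termwise OA on $Q$ chooses any $(\hat x^k,y^k)\in Z$ with $\hat z^k\le\bar z^k-\theta\Gamma_k$. Then the algorithm stops after at most*

$$2+\frac{4C_0T_\varepsilon L+2\ln(1+\Gamma_2/\varepsilon)}{\theta}$$

*iterations.*

**Proof.** Let $S$ attain $T_\varepsilon$, so that all $\delta_k$ are nonnegative. The gaps $\Gamma_k$ are nonincreasing, and $\Gamma_k>\varepsilon$ at every iteration $k\ge2$ that is carried out.

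If $v^k\ge\bar z^k-\theta\Gamma_k/2$, then $v^k-\hat z^k\ge\theta\Gamma_k/2$, while $\hat z^k-z^k+\varepsilon\le(2-\theta)\Gamma_k$. The iteration then contributes at least $\theta/4$ to (13).

Otherwise $\Gamma_{k+1}\le(1-\theta/2)\Gamma_k$. This can happen at most $1+(2/\theta)\ln(1+\Gamma_2/\varepsilon)$ times. □

## 7. Test problems

Four families of problems are analysed exactly, for any tolerance $0\le\varepsilon<1$ and any integer $N\ge1$.

GBD is taken in its usual form [7]. A feasible subproblem of $P$ at $y^i$, with value $v^i$ and optimal multipliers $u^i$, gives the cut

$$D_i(y)=c^{\mathrm T}y+\min_{x\in X}\{f(x)+(u^i)^{\mathrm T}(g(x)+By)\}=v^i+(c+B^{\mathrm T}u^i)^{\mathrm T}(y-y^i).\tag{14}$$

The master program minimizes $\max_iD_i$ over $U$, subject to cuts that exclude only infeasible assignments. The stopping rule and the count of iterations are those of Section 2.

### Problem No. 1: Nonlinear constraints

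Let $X=[-1,N+1]\times[-3,3]$, $y^*=(0,0,1)$ and $U=\{(\nu,\nu^2,0):\nu=1,\dots,N\}\cup\{y^*\}$. Consider

$$\begin{aligned}\min\ &x_2\\ \text{s.t. }&y_1-x_1\le0,\\ &3x_1^2+1-x_2-3y_2-4N^2y_3\le0,\\ &(x_2-1)^2-1\le0,\\ &y_3-2-x_2\le0.\end{aligned}$$

All hypotheses of [5] hold. In particular, the constraints are strictly satisfied by $x=(1/2,1)$ for $y^*$, and by $x_2=3/2$ with $x_1$ slightly above $\nu$ for assignment $\nu$.

Assignment $\nu$ has the unique solution $x=(\nu,1)$ and the unique multipliers $(6\nu,1,0,0)$. Assignment $y^*$ has value 0. At its solution $(1/2,0)$ only the third constraint is active, so its cut is the constant 0.

Start both methods at any assignment $\nu_0$. The first GBD cut equals $1-3(\nu-\nu_0)^2$ at assignment $\nu$, and has the smaller value $1-3\nu_0^2-4N^2$ at $y^*$. Hence GBD visits $y^*$ next and stops after two iterations.

For OA, the linearization of the third constraint at a point $(\nu',1)$ is vacuous. For assignment $\nu$ and $x_1=\nu$, that of the second constraint reads $x_2\ge1-3(\nu-\nu')^2$. Every unvisited assignment $\nu$ thus has master value $-2$. Visited ones have value 1, and $y^*$ has value $-1$. Therefore OA visits $y^*$ last, and takes $|U|=N+1$ iterations.

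### A common construction

The other problems have linear constraints and the nonlinear objective $\|s\|^2$, where $s\in R^r$ is part of $x$. Let $e_1,\dots,e_r$ be the unit vectors.

Both methods start at assignment 0, which has cost $-1$ and forces $s=e_1$. Each further assignment $\nu$ has cost 0 and confines $s$ to a segment

$$\{p_\nu+\lambda d_\nu:\ 0\le\lambda\le1\},\qquad p_\nu^{\mathrm T}d_\nu=0,$$

with integer vectors $p_\nu\ne0$ and $d_\nu$. Its subproblem has the solution $s=p_\nu$. One last, expensive assignment switches off all rows that link $x$ and $y$. The set $X$ restricts $s$ to a box $[-R,R]^r$ containing the segments.

The Appendix gives the formulation and proves three facts: $z^*=0$, GBD stops after two iterations, and OA never selects the expensive assignment. The upper bound of OA is 0 from the start. By (1), visited assignments have nonnegative master value.

### Problem No. 2: Sharpness

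Let $r\ge2$ and $R_\nu=4^{N-\nu}N^2$. For $2\le j\le r$ and $1\le\nu\le N$, take an assignment $(j,\nu)$ with

$$p=e_1+\nu e_j,\qquad d=R_\nu(e_j-\nu e_1).$$

Suppose that, for a given $j$, the assignments visited so far are $(j,1),\dots,(j,\nu')$, where $\nu'\ge0$. Term 1 has only the tangent at 1, term $j$ has tangents at $0,\dots,\nu'$, and every other term has a tangent at 0. For $\nu>\nu'$ the termwise master value of $(j,\nu)$ is attained at $\lambda=1$ and equals

$$1+\nu^2-(\nu-\nu')^2-2R_\nu(\nu-\nu').\tag{15}$$

For $\nu=\nu'+1$ this is at most $-R_{\nu'+1}\le-1$. For $\nu=\nu'+i$ with $i\ge2$ it is at least $1-2i\,4^{1-i}R_{\nu'+1}\ge1-R_{\nu'+1}$. By induction, each iteration advances one index $j$ by one step, until all are exhausted. Hence

$$N_{\rm OA}=1+(r-1)N .$$

One may take $R=4^NN^3$. Then $\Lambda=8R^2$, and for $\varepsilon=1/2$ this gives $N\le L\le10N$. The family $S_1=\{0,1\}$, $S_2=\dots=S_r=\{0\}$ has $z(S)=0$, so $T_\varepsilon\le r+1$. The geometric scaling is in the spirit of the one-variable example in [6].

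### Problem No. 3: A term in two variables

Let $r=3$, and for $1\le\nu\le N$ let

$$p_\nu=(1,\nu,\nu^2),\qquad d_\nu=3N^4(-\nu^2,\,2\nu,\,-1).$$

With $p_0=e_1$, one has $p_{\nu'}^{\mathrm T}d_\nu=-3N^4(\nu-\nu')^2$. Let $\|s\|^2$ be linearized as a whole, as in [5]. For $\nu'\ne\nu$, the linearization at $p_{\nu'}$ has at $p_\nu+d_\nu$ a value of at most $\|p_\nu\|^2-6N^4\le-3$. Thus OA cannot stop while some $\nu$ is unvisited, and it takes $N+1$ iterations.

All linearization points have $s_1=1$. The run is therefore unchanged if the objective is split into the two terms $s_1^2$ and $s_2^2+s_3^2$.

### Problem No. 4: Premature termination

Take Problem No. 2 with $r=2$, but with $R_\nu=N^2$ for all $\nu$. Once $0,\dots,\nu-1$ have been visited, (15) gives assignment $\nu$ the master value $\nu^2-2N^2\le-1$. A master program stopped at an arbitrary improving solution may therefore return $1,2,\dots,N$ in turn. Termwise OA then takes $N+1$ iterations.

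## 8. Theoretical comparison with generalized Benders decomposition and branch and bound

Theorem 1 applies to any method whose proof of optimality can be turned into a tangent family. This includes both methods against which OA was tested in [5], namely GBD and nonlinear branch and bound (see [8]).

A branch and bound tree is said to *prove $\varepsilon$-optimality* if its leaves are polytopes in $(x,y)$-space, with $x\in X$, that cover $Z$ and on which the objective of $Q$ is at least $z^*-\varepsilon$. Arbitrary branching disjunctions and valid linear cuts in $(x,y)$ are allowed.

**Theorem 3.** *Consider an instance of $Q$ and a tolerance $\varepsilon>0$. Let $K$ be any of the following:*

(i) *the number of iterations of a run of GBD, with any feasible start and any optimal multipliers;*

(ii) *the number of leaves of a branch and bound tree that proves $\varepsilon$-optimality;*

(iii) *the number of iterations of another run of OA, termwise or not, with any feasible start and any tie-breaking.*

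*Then every run of termwise OA satisfies $N_{\rm OA}\le C\,r\,L\,K$. Moreover, the lower bound that GBD has after any number $K'$ of iterations is exceeded by termwise OA within $CrLK'$ iterations, unless OA has stopped.*

**Proof.** By Theorem 1 it suffices in each case to find at most $rK$ tangents that give the competing bound.

For (i), let $S$ consist of the tangents at the solutions $x^i$ of the feasible GBD subproblems. The argument is that of [5, Appendix I]. The minimum in (14) is attained at $x^i$, so it is unchanged when $f$ is replaced by its linearization at $x^i$. For $(x,y)\in Z$ the multiplier term is nonpositive, and hence $D_i(y)\le F_S(x,y)$. Such a $y$ also satisfies all feasibility cuts. Thus $z(S)$ is at least the GBD bound. This holds after any number of iterations, which also gives the last statement.

For (ii), take the tangents at a minimizer of the objective on each nonempty leaf. As in (1), $F_S\ge z^*-\varepsilon$ on every leaf, and hence on $Z$.

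For (iii), take the tangents at the linearization points of the other run. A sum of maxima is at least the maximum of the sums, so $z(S)$ is at least its final bound. □

The results of Section 7 can now be collected. The sizes in part (b) are verified in the Appendix.

**Theorem 4.** (a) *For all $r\ge2$ and $N\ge1$ there is an instance of $Q$ with $\varphi_j(s)=s^2$, $\varepsilon=1/2$, $N\le L\le10N$ and $T_\varepsilon\le r+1$ on which, from a common start, GBD takes two iterations and termwise OA takes $1+(r-1)N$. The upper bounds of Theorem 1 and Theorem 3(i) are thus sharp up to a constant factor.*

(b) *For every $N\ge1$ and each of the following settings, there is an instance of size polynomial in $\log N$ on which, from a common start and for $0\le\varepsilon<1$, GBD takes two iterations and OA takes $N+1$:*

- *two continuous variables, a linear objective, and constraints whose nonlinear parts are univariate convex quadratics (every run of OA);*
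- *linear constraints and the two objective terms $s_1^2$ and $s_2^2+s_3^2$ (every run of OA);*
- *class $Q$ with two quadratic terms, when Step 3 accepts any solution below the upper bound (some run of OA).*

## 9. Conclusions

The stronger master program of OA does not guarantee fewer iterations than GBD. For linear constraints and a separable convex objective linearized termwise, the worst ratio of the two counts is of order $r\log(2+\Lambda/\varepsilon)$. This follows from a more general property: on that class, whenever a small master program proves optimality, OA finds one in few iterations. The result complements the existence of small extended formulations [10, 12, 16], and Theorem 2 gives a rule for truncating the master program that preserves it.

The bounds count iterations and say nothing about the time spent in each master program. The constant $C$ has not been optimized. Nonlinear constraints, which occur in the numerical examples of [5], are not covered, and Problem No. 1 shows that they cannot be covered without further hypotheses or a change in the algorithm.

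## Appendix: Formulations of the test problems

### Problems 2, 3 and 4

Put $p_0=e_1$ and $d_0=0$. Represent assignment $\nu$ by a vector $y^{(\nu)}\in\{0,1\}^m$. It lists the binary digits of the positive and negative parts of $p_\nu$ and $d_\nu$, together with a flag of cost $-1$ that is set only for $\nu=0$. Then $p_\nu=Ey^{(\nu)}$ and $d_\nu=E'y^{(\nu)}$ for fixed integer matrices $E$ and $E'$.

Let $x=(s,\lambda,\xi)\in X=[-R,R]^r\times[0,1]^{1+m}$. The rows

$$\xi_i\le\lambda,\qquad \xi_i\le y_i,\qquad \lambda+y_i-1\le\xi_i,\qquad s=Ey+E'\xi$$

force $\xi=\lambda y$, and so describe the required segments. Write them as $Gx+By\le b$. Since they are linear, optimal multipliers exist without Slater's condition.

Let $H_0\ge1$ bound the absolute values of all entries of $Gx+By^{(\nu)}-b$ over all $x\in X$ and all $\nu$. Add a binary variable $\zeta$ of cost $c_\infty=2R+2$, and add $H\zeta$ to every entry of $b$, where $H=(c_\infty+3)H_0$. The set $U$ consists of the points $(y^{(\nu)},0)$ and the expensive assignment $(y^{(0)},1)$.

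**Lemma A.** *The optimal value is 0. From assignment 0, GBD stops after two iterations for every choice of optimal multipliers, and OA never selects the expensive assignment.*

**Proof.** The subproblem values are $0$ for assignment 0, $\|p_\nu\|^2$ for $\nu\ne0$, and $c_\infty-1$ for the expensive assignment. Hence $z^*=0$.

Let $u$ be the multipliers at the start, so that the first cut vanishes at assignment 0. Substituting $x=0$ in (14) gives $0\le-1+H_0\|u\|_1$. At every assignment $\nu$ the cut is at least $-2H_0\|u\|_1$. At the expensive assignment it equals

$$c_\infty-H\|u\|_1\le-3H_0\|u\|_1\le-3 .$$

GBD therefore visits that assignment next. There all rows are slack throughout $X$, the multipliers vanish, and the second cut is the cost of the assignment alone. This cut is nonnegative except at assignment 0, where the first cut is 0. Hence GBD stops.

For OA, the linearization at $e_1$ gives the expensive assignment a master value of at least $c_\infty-1-2R-1=0$, which is not below the upper bound. □

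### Encoding length

In Problems 1, 3 and 4 the coordinates of an assignment are computed from the binary digits of its index by a Boolean circuit of size polynomial in $\log N$. Append the digits and the gate values to $y$ as binary variables of cost zero, and express each gate by linear inequalities. This describes $U$ as the set of integer points of a polytope of size polynomial in $\log N$, without changing the runs of either method. The constants $R$, $H_0$ and $H$ can be taken polynomial in $N$, which gives the sizes stated in Theorem 4(b).
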